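# Tie-Breaking and the Convergence of the Join-the-Shortest-Queue System

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the servers are identical, the rule that breaks ties in the Join-the-Shortest-Queue (JSQ) policy has no effect on the sorted queue lengths, and it is usually treated as a convention. We show that it changes how the queue length vector approaches its steady state. We consider $n\to\infty$ unit-rate exponential servers, Poisson arrivals, an empty initial state, and a traffic intensity between a positive constant and $1-\beta_0/\sqrt n$, where $\beta_0>0$ is fixed. If ties go to the lowest index, the total variation distance to the steady state at time $c\log n$ converges to $2-2c$ for every $c\in[\frac12,1]$. Thus the distance falls along a straight line, and there is no cutoff. If ties are broken uniformly, there is cutoff at $\frac12\log n$, except in a narrow window of traffic intensities near $1-\sqrt{2\log\log n/n}$, where we find a different explicit profile. As a corollary, the Erlang loss system with ordered servers has no worst-case cutoff at traffic intensity $1-n^{-\alpha}$, for any $\alpha\in(0,\frac12)$.

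**Keywords:** Join-the-Shortest-Queue; Tie-Breaking; Transient Analysis; Cutoff; Ranked Servers

## 1 Introduction

A dispatcher using the Join-the-Shortest-Queue (JSQ) policy [17] must decide what to do when several queues are shortest. The two usual choices are to take the one with the lowest index and to take one uniformly at random. With identical servers, the sorted queue length process has the same law under both.

Ma and Maguluri [11] studied how fast the queue length vector of a two-server JSQ system converges in total variation (TV). They break ties by index, which makes their coupling monotone, and they obtain a bound of order $(1-\rho)^{-3}t^{-1}$ at traffic intensity $\rho$. Their distance concerns the labeled vector, so it may depend on this choice. This suggests a question: *does the tie-breaking rule change the way JSQ converges?*

We show that with many servers it does. At a fixed traffic intensity, the distance under uniform tie-breaking drops abruptly from 1 to 0 at time $\frac12\log n$. Such a drop is called *cutoff*. Under lowest-index tie-breaking, the distance only starts to fall at that time. It then falls linearly and reaches 0 at time $\log n$.

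The reason is that the lowest-index rule keeps a record of past congestion. A peak in the number of jobs engages roughly $\sqrt n$ rarely used servers, and some of them stay busy for about $\frac12\log n$ time units. The spacing between them reveals the age of the peak. In steady state, the age of the highest visible peak is nearly uniform on $[0,\frac12\log n]$. A system started empty needs time $\frac12\log n$ to fill up, so at time $t$ it cannot show a peak older than $t-\frac12\log n$. The main work is to prove that this is asymptotically the only way to tell the two systems apart.

### 1.1 Main contribution

Our results are limits as $n\to\infty$. They hold for $\rho_0\le\rho\le1-\beta_0/\sqrt n$, where $\rho_0,\beta_0>0$ are fixed. This range contains fixed $\rho\in(0,1)$, the sub-Halfin–Whitt regime, and the Halfin–Whitt regime.

Theorem 1 gives the limiting TV distance from the empty state under lowest-index tie-breaking. The limit is the same piecewise linear function throughout the range. Theorem 2 gives the limit under uniform tie-breaking and identifies the traffic intensities at which cutoff fails. At those intensities it fails even for the sorted process. Corollary 1 treats the worst initial state for the system without waiting room, in the sub-Halfin–Whitt regime.

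The coupling bound used in [11] cannot give these profiles. Under common arrivals and services, an empty system and a stationary one initially differ by order $n$ jobs, and the difference decreases at a rate no larger than its size. So they do not meet before time $(1-o(1))\log n$. We use that coupling only to bring the two systems close. We then compare them by deleting excursions from one trajectory (Lemma 8).

Section 2 contains the model and the results. Section 3 proves Theorem 1, and Section 4 proves Theorem 2 and Corollary 1. Section 5 lists some open problems.

### 1.2 Related work

For many-server JSQ in the Halfin–Whitt regime, Eschenfeldt and Gamarnik [4] found the diffusion limit, and Braverman [2] proved its exponential ergodicity and the convergence of steady states. Zhao, Banerjee and Mukherjee [18] obtained steady-state tail bounds, which we use. These works concern the sorted process. Convergence rates for the $M/M/n$ queue are studied in [6, 13], and logarithmic mixing bounds for the supermarket model are proved in [10]. Fricker, Robert and Tibi [5] established cutoff for the number of jobs in the Erlang loss system. To our knowledge, the effect of tie-breaking on TV convergence has not been studied.

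While no job waits, lowest-index JSQ coincides with the $M/M/\infty$ queue with ranked servers, also known as first-fit storage allocation [3, 7, 12]. The closest earlier work is that of Aldous [1]. He located the highest busy server in steady state at about $\lambda+\sqrt{2\lambda\log\log\lambda}$, where $\lambda$ is the offered load. The idea that the top of the configuration reflects past extremes of the number of jobs comes from his paper. We are not aware of a TV profile for this model either.

Markov chains that mix on a definite time scale without cutoff are known [9, Chapter 18], and chains can be built to have prescribed profiles [16]. Here the phenomenon occurs in a standard queueing model. The near-uniform location of the maximum of a stationary process is studied in [15]. We need a version for a sequence of processes, and we prove it by the blocking method of extreme value theory [8].

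### 1.3 Notation

For $y\ge0$, let $[y]=\{1,\dots,\lfloor y\rfloor\}$. We write $y_+=\max\{y,0\}$, and $|A|$ for the size of a set $A$. The TV distance is $d_{\rm TV}(\mathbb P,\mathbb Q)=\sup_A|\mathbb P(A)-\mathbb Q(A)|$. Limits are taken as $n\to\infty$ unless stated otherwise, and "whp" means with probability tending to one. Implicit constants may depend on fixed parameters, but not on $n$. We set $e^{-\infty}=0$.

## 2 Model and results

### 2.1 Model

There are $n$ servers, each with its own infinite buffer. Service times are independent and exponential with mean 1. Jobs arrive in a Poisson process of rate $\lambda=\rho n$, and each joins a queue with the fewest jobs. We assume that, for some constants $\rho_0,\beta_0>0$ and all large $n$,

$$\rho_0n\le\lambda\le n-\beta_0\sqrt n. \tag{2.1}$$

When ties go to the lowest index, $\mathbb P_x^t$ denotes the law at time $t$ of the queue length vector $(q_1,\dots,q_n)$ started from $x$, and $\pi$ denotes the steady state. When ties are broken uniformly, we write $\bar{\mathbb P}_x^t$ and $\bar\pi$. The empty state is denoted by $0$.

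### 2.2 Main results

**Theorem 1.** *Assume (2.1). Under lowest-index tie-breaking, for every fixed $c>0$,*

$$\lim_{n\to\infty}d_{\rm TV}\big(\mathbb P_0^{c\log n},\pi\big)=\begin{cases}1,&c\le\frac12,\\ 2-2c,&\frac12\le c\le1,\\ 0,&c\ge1.\end{cases}$$

For uniform tie-breaking, the answer depends on

$$\kappa_n=\frac{\log n}{2}\cdot\frac{\beta_ne^{-\beta_n^2/2}}{\sqrt{2\pi}},\qquad\text{where }\beta_n=\frac{n-\lambda}{\sqrt\lambda}.$$

Informally, $\kappa_n$ is the mean number of separate episodes, in a period of length $\frac12\log n$, in which all servers become busy.

**Theorem 2.** *Assume (2.1) and $\kappa_n\to\kappa\in[0,\infty]$. Under uniform tie-breaking, for every fixed $c>0$ with $c\ne\frac12$,*

$$\lim_{n\to\infty}d_{\rm TV}\big(\bar{\mathbb P}_0^{c\log n},\bar\pi\big)=\begin{cases}1,&c<\frac12,\\ e^{-\kappa(2c-1)}-e^{-\kappa},&\frac12<c\le1,\\ 0,&c\ge1.\end{cases}$$

*The same limit holds for the sorted queue length vector under either rule.*

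So uniform tie-breaking gives cutoff exactly when $\kappa\in\{0,\infty\}$. Fixed $\rho$ has $\kappa=0$, and the Halfin–Whitt regime has $\kappa=\infty$. The values $0<\kappa<\infty$ arise when $\beta_n^2=2\log\log n+\log\log\log n+O(1)$.

With infinite buffers there is no worst initial state. Consider therefore lowest-index JSQ without waiting room, where a job that finds all servers busy is lost. This is the Erlang loss system with ordered servers, a Markov chain on $\{0,1\}^n$. We write $\hat{\mathbb P}_x^t$ and $\hat\pi$ for its laws.

**Corollary 1.** *Let $\rho=1-n^{-\alpha}$ with $\alpha\in(0,\frac12)$ fixed. Then*

$$\lim_{n\to\infty}\max_{x\in\{0,1\}^n}d_{\rm TV}\big(\hat{\mathbb P}_x^{c\log n},\hat\pi\big)=\begin{cases}1,&0<c<1-\alpha,\\ (2-2c)_+,&c>1-\alpha.\end{cases}$$

*Hence the worst-case mixing time at level $\delta\in(0,1)$ is asymptotic to $\max\{1-\alpha,1-\delta/2\}\log n$, and there is no cutoff.*

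## 3 Proof of Theorem 1

Throughout, $n$ is large, ties go to the lowest index, and

$$L=\tfrac12\log n,\quad w=\sqrt n\,L^2,\quad m=\lceil\sqrt n\,L^{-3}\rceil,\quad k=\lfloor\lambda-\sqrt n\,L^4\rfloor,\quad h=L^{-5}.$$

Here $w$ will bound the fluctuations of the number of jobs, and $k$ is a level well below their range. Errors of $m$ jobs or of $h$ time units will be negligible.

### 3.1 Slots and coupling

We call position $j$ in queue $i$ *slot* $i+(j-1)n$, and we identify a state with its set of occupied slots. Its *total* is the number of jobs. An arrival fills the lowest empty slot. Each server has a rate-one Poisson clock, and a ring empties that server's highest occupied slot, if there is one. A state of the form $[j]$ is *packed*. A slot is *silent* during a time interval if its server's clock does not ring in that interval.

The slots $p$ with $k<p\le\lambda+w$ form the *band*. There are $n^{1/2+o(1)}$ of them, so they belong to distinct servers. We use four elementary facts.

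**(F1)** If two systems share arrivals and clocks, and the first starts as a subset of the second, then it remains a subset, and the difference of the totals never increases.

This is the $n$-server form of [11, Lemma 2]. At an arrival, the lowest empty slot of the smaller state is either occupied in the larger state or is also its lowest empty slot. At a ring, the map $q\mapsto(q-1)_+$ is monotone and 1-Lipschitz. Inclusion also persists if the larger system receives extra arrivals.

**(F2)** If an arrival fills slot $p$, the new state contains $[p]$, so its total is at least $p$. In particular, a system started inside $[j]$ is in state $[j]$ when its total first equals $j$.

**(F3)** An occupied slot stays occupied while it is silent. Conversely, while the state lies in $[\lambda+w]$, a band slot that stays occupied must be silent, because it is its server's highest occupied slot.

**(F4)** Fix $b,\delta>0$ and a deterministic time interval of length $bL$.

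- (a) If $b>1$, then whp no band slot is silent.
- (b) If $g\le n$ is an integer with $ge^{-bL}\ge n^\delta$, then whp every block of $g$ consecutive slots in $[2n]$ contains at least $\frac12ge^{-bL}$ silent slots.

Part (a) is a union bound. Part (b) follows from a Chernoff bound and a union bound.

While the state lies in $[n]$, the total evolves as an $M/M/\infty$ queue $V$. Given $V(0)=j$, the variable $V(u)$ is a sum of independent $\mathrm{Bin}(j,e^{-u})$ and $\mathrm{Poisson}(\lambda(1-e^{-u}))$ variables. Shifting a Poisson law by one moves it in TV by its largest atom. Hence, uniformly in $u\ge1$,

$$d_{\rm TV}\big(\mathbb P_j(V(u)\in\cdot),\mathbb P_{j'}(V(u)\in\cdot)\big)=O\big(|j-j'|/\sqrt n\big). \tag{3.1}$$

Finally, we fix the following objects.

- $(X(t))_{t\in\mathbb R}$ is a stationary system, with total $N(t)=|X(t)|$ and $W(t)=|X(t)\setminus[n]|$ waiting jobs. The history of $X$, the arrivals and the clocks up to time $t$ is $\mathcal F_t$.
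- $(Z(t))_{t\ge0}$ uses the same arrivals and clocks and starts from $X(0)\cap[k]$. Thus $Z(t)\subseteq X(t)$.
- $U$ is uniform on $[0,h]$ and independent of everything else.

### 3.2 Proof of Theorem 1 from two bounds

**Lemma 1.** *For every $a\in(0,1)$,*
$$\limsup_{n\to\infty}\max_{x\subseteq[k]}d_{\rm TV}\big(\mathbb P_x^{(1+a)L},\pi\big)\le1-a.$$

**Lemma 2.** *Let $a\in(0,1)$, $0<\epsilon<(1-a)/5$, and $g=\lceil e^{(a+2\epsilon)L}\rceil$. Let $\mathcal G$ be the set of states with at least two jobs whose two highest occupied slots differ by at most $g$. Then*
$$\mathbb P_0^{(1+a)L}(\mathcal G)\to1\qquad\text{and}\qquad\limsup_{n\to\infty}\pi(\mathcal G)\le a+5\epsilon.$$

*Proof of Theorem 1.* For $\frac12<c<1$, put $a=2c-1$, so that $c\log n=(1+a)L$. Lemma 1, together with Lemma 2 as $\epsilon\downarrow0$, shows that the distance tends to $1-a=2-2c$. The other values of $c$ follow because the distance is nonincreasing in time. ∎

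### 3.3 Proof of Lemma 1

We use six lemmas, proved in Sections 3.5–3.10. The first confines the stationary system.

**Lemma 3.** *(i) $\mathbb E[W(0)]=O(\sqrt n)$.*

*(ii) For fixed $C$, whp $|N(t)-\lambda|\le w$ and $X(t)\subseteq[\lambda+w]$ for all $|t|\le CL$.*

*(iii) Whp $|[k]\setminus X(0)|\le m$.*

The next lemma says that the total can rise by $O(m)$ in negligible time. Let $\eta_1,\eta_2,\dots$ be independent copies of the passage time from 0 to 1, possibly infinite, of a random walk with up-rate $\lambda$ and down-rate $\lambda+2w$.

**Lemma 4.** *From any state with total $j\le\lambda+2w$, the time until the total equals $j+1$ is stochastically dominated by $\eta_1$. For fixed $C$, $h^{-1}\sum_{i\le Cm}\eta_i\to0$ in probability.*

Let $\tau_j$ be the first time at which a system started empty has total $j$.

**Lemma 5.** *Fix $a>0$.*

*(i) $\tau_k/L\to1$ and $\tau_{\lceil\lambda\rceil}/L\to1$ in probability.*

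*(ii) If $\kappa_n\to\kappa$, then $\mathbb P(\tau_n-\tau_k>aL)\to e^{-\kappa a}$.*

*(iii) Uniformly in $s\ge aL$, the law of $Z(s+U)$ is within $o(1)$ of $\mathbb P_{[k]}^s$ in TV.*

**Lemma 6.** *For fixed $\epsilon>0$, whp $|X(t)\setminus Z(t)|\le m$ for all $t\ge\epsilon L$.*

For a bounded set $I\subset\mathbb R$, let $M(I)=\sup_{u\in I}N(uL)$. For closed intervals $J\subset I$, we say that $J$ *dominates* $I$ if
$$M(J)>M(I\setminus J)+3m.$$

**Lemma 7.** *Fix bounded closed intervals $J\subset I$ of positive length.*

*(i) For fixed $C$, $\sup_y\mathbb P(|M(I)-y|\le Cm)\to0$.*

*(ii) $\liminf\mathbb P(J\text{ dominates }I)\ge\operatorname{length}(J)/\operatorname{length}(I)$.*

*(iii) Fix $0<u<v\le b$, and let $j^*=\max_{0\le t\le bL}|Z(t)|$. Whp, if $[u,v]$ dominates $[0,b]$, then $j^*\ge M([u,v])-m>k$ and $Z(t)=[j^*]$ for some $t\in[uL,vL]$.*

The last lemma is the key comparison. It says that a few extra jobs above a packed state have no visible effect once each has departed or been absorbed into the packed part. Define the *reduced state*
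$$\Lambda(x)=\big(|x\cap[k]|,\;x\setminus[k]\big).$$

**Lemma 8.** *Let $j>k$, and let $x=[j]\cup A\subseteq[\lambda+w]$ be a state with $A\cap[j]=\emptyset$ and $|A|\le m$. Let $X'$ and $Z'$ be systems started from $x$ and $[j]$. Put*
$$R(t)=\max\{p:[p]\subseteq X'(u)\text{ for some }u\le t\},\qquad Y(t)=X'(t)\cap[R(t)],$$
*and let $\zeta$ be the first time at which the total of $X'$ leaves $[\lambda-w,\lambda+w]$. Then*
$$\mathbb P\big(\Lambda(Y(s+U))\in\mathcal S,\ \zeta>s+h\big)\le\mathbb P\big(\Lambda(Z'(s+U))\in\mathcal S\big)+o(1),$$
*uniformly in $j$, $A$, $s\in[0,L]$, and sets $\mathcal S$ of reduced states.*

*Proof of Lemma 1.* Fix $0<\epsilon<a$ and put $s=aL$. Let $E$ be the event that $[\epsilon,a]$ dominates $[a-1-\epsilon,a]$. By Lemma 7(ii),

$$\liminf\mathbb P(E)\ge\frac{a-\epsilon}{1+\epsilon}. \tag{3.2}$$

Let $\sigma$ be the first time $t\ge\epsilon L$ at which $Z(t)$ is packed and has more than $k$ jobs. For $t\ge\sigma$, define $R(t)$ and $Y(t)$ as in Lemma 8, using the path of $X$ on $[\sigma,t]$.

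*Step 1: whp, on $E$, we have $\sigma\le s$ and $X(t)=Y(t)$ for all $t\ge s$.* We work on the events of Lemmas 3(ii), 6 and 7(iii). On $E$, the interval $[\epsilon,a]$ also dominates $[0,a]$. So $Z$ visits a packed state $[j^*]$ during $[\epsilon L,s]$, with $j^*\ge M([\epsilon,a])-m>k$. Therefore $\sigma\le s$ and $R(s)\ge j^*$.

Let $M_0=M([a-1-\epsilon,\epsilon))$. Then $M_0>k$ and $j^*>M_0+2m$. Before time $\epsilon L$, we have $|Z|\le M_0$. By (F2), $Z$ is packed when its total first equals $M_0+1$, so $|Z|\le M_0+1$ up to time $\sigma$. Lemma 6 now gives
$$N(t)\le M_0+m+1\le j^*\qquad\text{for }(a-1-\epsilon)L\le t\le\sigma.$$

By (F2), no slot above $R(s)$ is filled during this period. By (F2) and the definition of $R$, none is filled during $(\sigma,s]$ either. A slot of $X(s)$ above $R(s)$ would thus be a band slot that was occupied, and hence silent, throughout $[(a-1-\epsilon)L,s]$. By (F4a), whp there is no such slot. So $X(s)\subseteq[R(s)]$, and (F2) gives $X(t)\subseteq[R(t)]$ for all later $t$.

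*Step 2: comparison of reduced states.* Let
$$G=\{\sigma\le s,\ |X(\sigma)\setminus Z(\sigma)|\le m,\ X(\sigma)\subseteq[\lambda+w]\}\in\mathcal F_\sigma.$$
The state $X(s+U)$ has law $\pi$. By Step 1 and Lemmas 3 and 6, uniformly in $\mathcal S$,
$$\pi(\Lambda\in\mathcal S)\le\mathbb P(E^c)+\mathbb P\big(G,\ \Lambda(Y(s+U))\in\mathcal S,\ |N-\lambda|\le w\text{ on }[\sigma,s+h]\big)+o(1).$$
Condition on $\mathcal F_\sigma$ and apply Lemma 8 with time $s-\sigma$. This bounds the middle term by $\mathbb P(\Lambda(Z(s+U))\in\mathcal S)+o(1)$. Now use Lemma 5(iii) and (3.2), and let $\epsilon\downarrow0$. We find that the images of $\mathbb P_{[k]}^{aL}$ and $\pi$ under $\Lambda$ are within $1-a+o(1)$ in TV.

*Step 3: comparison of full states.* Two states with the same reduced state differ only in which servers of $[k]$ hold zero jobs and which hold one. Couple two such systems by sharing arrivals, pairing the clocks of the servers in $[k]$ that hold exactly one job, and sharing the clocks of all other busy servers. Their reduced states then stay equal, and the systems coincide as soon as $[k]$ is full.

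In the stationary system, whp at most $m$ slots of $[k]$ are empty. Their number rises at rate at most $k$ and, while positive, falls at rate $\lambda$. It therefore reaches zero in mean time at most $m/(\lambda-k)=o(1)$. Starting from an optimal coupling of the reduced states, we obtain

$$\limsup d_{\rm TV}\big(\mathbb P_{[k]}^{aL+1},\pi\big)\le1-a. \tag{3.3}$$

*Step 4: the initial state.* By (F1) and (F2), a system started from $x\subseteq[k]$ reaches $[k]$ no later than $\tau_k$. Let $0<a'<a$. By Lemma 5(i), whp at least $a'L+1$ time units then remain before time $(1+a)L$. The strong Markov property and the monotonicity of the distance in time give
$$d_{\rm TV}\big(\mathbb P_x^{(1+a)L},\pi\big)\le d_{\rm TV}\big(\mathbb P_{[k]}^{a'L+1},\pi\big)+o(1),$$
uniformly in $x$. Apply (3.3) with $a'$ and let $a'\uparrow a$. ∎

### 3.4 Proof of Lemma 2

First consider the system started empty. Let $t=(1+a)L$, and let $j$ be its largest total during $[0,t]$. By Lemma 5(i), whp $j\ge k$ and $\tau_j\ge(1-\epsilon)L$. By (F1) and Lemma 3, whp $j\le2n$. The state at time $\tau_j$ is $[j]$, and no higher slot is filled by time $t$. By (F4b), whp at least two slots in $(j-g,j]$ are silent during $[(1-\epsilon)L,t]$. They are still occupied at time $t$, so the state belongs to $\mathcal G$.

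For the stationary system, put $b=1-\epsilon$ and $v=b-a-3\epsilon$. Let $E$ be the event that $[\epsilon,v]$ dominates $[0,b]$. Lemma 7(ii) gives $\liminf\mathbb P(E)\ge1-a-5\epsilon$.

By Lemma 7(iii), whp on $E$ there is a time in $[\epsilon L,vL]$ at which $X\supseteq[j^*]$, where $j^*>M((v,b])+2m$. Since $me^{-bL}=n^{\epsilon/2-o(1)}$, fact (F4b) shows that whp at least two slots in $(j^*-m,j^*]$ are silent during $[0,bL]$. So the two highest slots of $X(bL)$ exceed $M((v,b])$. Whp they are band slots. They were not filled during $(vL,bL]$, so by (F3) they were silent during that interval.

Let $\mathcal R$ be the set of band slots of $X(vL)$ that are silent during $(vL,bL]$. Since $\mathcal R\subseteq X(bL)$, we have shown that whp on $E$ the two highest slots of $X(bL)$ are the two highest elements of $\mathcal R$.

Given $\mathcal F_{vL}$, the set $\mathcal R$ keeps each band slot of $X(vL)$ independently with probability $e^{-(a+3\epsilon)L}$. Reveal these slots from the top down. The probability that a second element of $\mathcal R$ lies within $g$ of the first is at most $ge^{-(a+3\epsilon)L}=o(1)$. Hence $\pi(\mathcal G)\le\mathbb P(E^c)+o(1)$. ∎

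### 3.5 Proof of Lemma 3

We use the following steady-state estimate. It concerns the sorted vector, so it holds under either tie-breaking rule.

**Proposition 1** ([18, Theorem 2.4(i) and (v), with $\varepsilon=0$]). *Let $\lambda=n-\beta_0\sqrt n$ with $\beta_0>0$ fixed. There are positive constants $C_1,C_2,y_0$ such that, for all large $n$ and all $y\ge y_0$,*
$$\pi\Big(\sum_iq_i\ge n+y\sqrt n\Big)\le C_1\exp(-C_2y^{1/44}).$$
*Moreover, $\pi(\max_iq_i\ge3)\to0$.*

(i) The mean number of busy servers is $\lambda$, so $\mathbb E[W(0)]=\mathbb E[N(0)]-\lambda$. When $\lambda=n-\beta_0\sqrt n$, Proposition 1 gives $\mathbb E[W(0)]=O(\sqrt n)$, and $X(0)\subseteq[2n]$ whp. Both conclusions extend to smaller $\lambda$ by (F1).

(ii) We have

$$dN(t)=(\lambda-N(t)+W(t))\,dt+d\mathcal M(t), \tag{3.4}$$

where $\mathcal M$ is a martingale whose predictable quadratic variation grows at rate at most $2n$. Solving this linear equation from time $-u$ and letting $u\to\infty$ gives
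$$\mathbb E|N(0)-\lambda|\le\mathbb E[W(0)]+\sqrt n=O(\sqrt n).$$
Integrating (3.4) and using Doob's inequality, we get
$$\mathbb E\sup_{|t|\le(C+3)L}|N(t)-\lambda|=O(\sqrt n\,L)=o(w).$$
This proves the first assertion. By (F2), whp no slot above $\lambda+w$ is filled during this longer period. At its start, whp every queue has at most two jobs. During its first $3L$ time units, whp every clock rings at least twice, because $n(1+3L)e^{-3L}\to0$. So all slots above $\lambda+w$ are empty by time $-CL$.

(iii) The number of empty slots in $[k]$ is dominated by an $M/M/1$ queue with arrival rate $k$ and service rate $\lambda$. Its stationary mean is at most $k/(\lambda-k)\le\sqrt n\,L^{-4}=o(m)$. ∎

### 3.6 Proof of Lemma 4

Put $d=\lambda+2w$. Until the total reaches $j+1$, the departure rate is at most $j\le d$. This gives the domination.

For $\theta>0$, let $\psi=1-\mathbb E[e^{-\theta\eta_1}]$. Conditioning on the first jump gives $(\lambda+d+\theta)(1-\psi)=\lambda+d(1-\psi)^2$, that is,
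$$d\psi^2=2w\psi+\theta(1-\psi).$$
Hence $\psi\le2w/d+\sqrt{\theta/d}$. Taking $\theta=1/h$, we obtain
$$1-\mathbb E\Big[\exp\Big(-h^{-1}\sum_{i\le Cm}\eta_i\Big)\Big]\le Cm\psi=O(L^{-1}+L^{-1/2})\to0.\qquad∎$$

### 3.7 Proof of Lemma 5

(i) and (ii). For $j\le n$, $\tau_j$ is an $M/M/\infty$ hitting time. Its transform is classical [14, Chapter 6]: for $r>0$, $\mathbb E[e^{-r\tau_j}]=1/f(j)$, where
$$f(j)=\frac1{\Gamma(r)}\int_0^\infty u^{r-1}e^{-u}(1+u/\lambda)^j\,du.$$
Indeed, $f(0)=1$, and integration by parts gives $\lambda(f(j+1)-f(j))+j(f(j-1)-f(j))=rf(j)$.

Take $r=\theta/L$ with $\theta>0$ fixed, and write $j=\lambda+y\sqrt\lambda$. Suppose that $|y|=O(L^4)$. The substitution $u=v\sqrt\lambda$ gives
$$f(j)=(e^\theta+o(1))\,r\int_0^\infty v^{r-1}e^{\phi(v)}\,dv,\qquad\phi(v)=j\log(1+v/\sqrt\lambda)-v\sqrt\lambda.$$
The function $\phi$ is concave, $\phi(0)=0$, and $\phi(v)=yv-v^2/2+o(1)$ uniformly for $v\le L^5$. In particular, $\phi(v)\le-v$ for $v\ge L^5$, so that range contributes $o(1)$. The range $v\le L^{-5}$ contributes $(1+o(1))L^{-5r}=1+o(1)$ to $r\int v^{r-1}e^\phi$. In the remaining range, $v^r\to1$ uniformly. Thus
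$$f(j)=(e^\theta+o(1))\Big(1+\frac\theta L\int_{L^{-5}}^{L^5}e^{yv-v^2/2}\,\frac{dv}v\Big).$$

If $y$ is bounded above, the last integral is $O(\log L)$, so $\tau_j/L\to1$ in probability. This proves (i). It also proves (ii) when $\beta_n$ is bounded, because $\beta_n\ge\beta_0$ then forces $\kappa=\infty$.

If $y\to\infty$, the range $v\le1/y$ contributes $O(\log L)$ to the last integral. By Laplace's method, the rest contributes $(1+o(1))\sqrt{2\pi}\,e^{y^2/2}/y$. So if $\beta_n\to\infty$ and $\beta_n\le L^4$,
$$\mathbb E[e^{-\theta\tau_n/L}]=\frac{e^{-\theta}+o(1)}{1+\theta/\kappa_n},$$
and (ii) follows. If $\beta_n>L^4$, then $\kappa=0$. In that case the computation for $j=\lfloor\lambda+L^4\sqrt\lambda\rfloor$ shows that $\tau_n/L\ge\tau_j/L\to\infty$ in probability. Every subsequence has a further subsequence in one of these three cases, which proves (ii).

(iii) Let $V$ be an $M/M/\infty$ queue started from $k$, and let $T$ be its hitting time of $\lceil\lambda\rceil$. By (i), $T/L\to0$ in probability. The martingale $e^t(V(t)-\lambda)$ starts at or below $-\sqrt n\,L^4$ and has variance $O(n)$ at time 2. So $T>2$ whp.

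For $0\le u\le h$,
$$\mathbb E|V(u)-k|\le(\lambda-k)h+\sqrt{2\lambda h}=o(\sqrt n).$$
By (3.1), the laws of $V(1)$ and $V(1+u)$ are within $o(1)$ in TV. On $\{T>2\}$, the variables $T-1$ and $T-1-u$ are the hitting times of $\lceil\lambda\rceil$ for the paths started at times $1$ and $1+u$. Hence the laws of $T$ and $T-u$ are within $o(1)$, uniformly in $u\le h$.

By (F2), a JSQ system started from $[k]$ is in the deterministic state $[\lceil\lambda\rceil]$ at time $T$. The strong Markov property therefore gives
$$\sup_{s\ge aL/2}\ \sup_{0\le u\le h}d_{\rm TV}\big(\mathbb P_{[k]}^s,\mathbb P_{[k]}^{s+u}\big)\to0.$$
Finally, by Lemmas 3(iii) and 4, whp $Z$ reaches $[k]$ at a time $T'\le h$. Given such a $T'$ and $U$, the law of $Z(s+U)$ is $\mathbb P_{[k]}^{s+U-T'}$. This proves (iii). ∎

### 3.8 Proof of Lemma 6

Let $D(t)=|X(t)\setminus Z(t)|$, which is nonincreasing. For a large constant $K$, call a state *good* if it lies in $[2n]$ and has at most $K\sqrt n$ waiting jobs. We claim that there is $p=p(K)>0$ such that, whenever $X(0)$ is good and $Z(0)$ is any state contained in it,

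$$\mathbb P\big(D(8)\le D(0)/2\mid X(0),Z(0)\big)\ge p. \tag{3.5}$$

Fix such initial states. Let $\mathbb P'$ be the law under which the arrival rate on $[0,8]$ is lowered to $\lambda'=\lambda-5K\sqrt n$. Put $y=N-n$, so that $y\le W$. Under $\mathbb P'$, equation (3.4) gives
$$y(t)=e^{-t}y(0)+\int_0^te^{-(t-u)}\big(\lambda'-n+W(u)\big)\,du+\xi(t),\qquad\xi(t)=e^{-t}\int_0^te^u\,d\mathcal M(u).$$
By Doob's inequality, the event $G=\{\sup_{t\le8}|\xi(t)|\le K\sqrt n/2\}$ has $\mathbb P'(G)\ge3/4$ if $K$ is large. On $G$, for $t\le8$ up to and including the first time that $W$ exceeds $2K\sqrt n$,

$$y(t)\le\big(\tfrac32-3(1-e^{-t})\big)K\sqrt n. \tag{3.6}$$

Now $W$ increases only when all servers are busy, and then $W=y$. So on $G$ it never exceeds $2K\sqrt n$, and (3.6) holds on all of $[0,8]$. In particular, on $G$ we have $X\subseteq[2n]$ on $[0,8]$ by (F2), and $N<n$ on $[1,8]$.

Consider $\Phi=D+|(X\setminus Z)\setminus[n]|$, which satisfies $D\le\Phi\le2D$. Suppose that $X\subseteq[2n]$ and $N<n$. An arrival then goes to an idle server in each system and leaves $\Phi$ unchanged. A server whose queue lengths in $(X,Z)$ are $(1,0)$, $(2,1)$ or $(2,0)$ contributes $1$, $2$ or $3$ to $\Phi$. A ring of its clock lowers $\Phi$ by $1$, $1$ or $2$, respectively. So the drift of $\Phi$ is at most $-\Phi/2$.

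Stopping when one of the two conditions first fails after time 1, we get $\mathbb E'[D(8);G]\le2e^{-7/2}D(0)$. Markov's inequality gives
$$\mathbb P'\big(D(8)\le D(0)/2\big)\ge\tfrac34-4e^{-7/2}\ge\tfrac12.$$
The likelihood ratio of the two arrival processes satisfies
$$\mathbb E\big[(d\mathbb P'/d\mathbb P)^2\big]=e^{8(\lambda-\lambda')^2/\lambda}\le e^{200K^2/\rho_0}.$$
The Cauchy–Schwarz inequality now proves (3.5) with $p=\frac14e^{-200K^2/\rho_0}$.

Let $r=\lfloor\epsilon L/8\rfloor$. By Lemma 3 and Markov's inequality, with probability $1-O(1/K)-o(1)$ at least half of the states $X(0),X(8),\dots,X(8r-8)$ are good. The number of $i<r$ with $D(8i+8)\le D(8i)/2$ differs from the sum of the corresponding conditional probabilities by a martingale of variance at most $r$. So this number is at least $pr/4$ with probability $1-O(1/K)-o(1)$.

By Lemma 3, whp $D(0)\le2\sqrt n\,L^4$. Since $2\sqrt n\,L^4\,2^{-pr/4}\le m$ for large $n$, letting $n\to\infty$ and then $K\to\infty$ completes the proof. ∎

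### 3.9 Proof of Lemma 7

(i) By stationarity, take $I=[0,b]$. By Lemma 3, we may assume $y\le\lambda+w+Cm$. Let $T$ be the first time $t\ge0$ with $N(t)\ge y-Cm$. The event in question implies $T\le bL$.

By stationarity, $\mathbb P(u<T\le u+h)$ is nonincreasing in $u\ge0$. Therefore $\mathbb P(bL-h<T\le bL)\le1/\lfloor bL/h\rfloor\to0$. If $T\le bL-h$, Lemma 4 shows that whp $N$ exceeds $y+Cm$ by time $T+h$. Both estimates are uniform in $y$.

(ii) We first show that, for fixed pairwise disjoint closed intervals $J_1,\dots,J_r$ of equal positive length,

$$\mathbb P\Big(M(J_i)>\max_{l\ne i}M(J_l)+3m\Big)\to\frac1r\qquad\text{for each }i. \tag{3.7}$$

Choose $\epsilon>0$ smaller than the gaps between the intervals. At time $(\min J_i-\epsilon)L$, start a system from $[k]$ with the common arrivals and clocks. Let $\xi_i$ be its largest total over the times $uL$, $u\in J_i$. The $\xi_i$ are independent and identically distributed.

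This system and $X$ both contain the system started at the same time from $X\cap[k]$. By Lemma 3(iii), (F1) and Lemma 6, whp each exceeds it by at most $m$ jobs at the relevant times. Hence $|\xi_i-M(J_i)|\le m$ whp. By (i) and independence, whp any two of the $\xi_i$ differ by more than $5m$. Symmetry now gives (3.7).

Divide $I$ into $r$ equal cells. Split cell $i$ into a final closed interval $J_i'$ of small length $\delta$ and an initial closed interval $J_i$. The interval $J_i$ contains $r'$ translates of $J_i'$ that are disjoint from each other and from $J_i'$, where $r'\to\infty$ as $\delta\downarrow0$. Applying (3.7) to these $r'+1$ intervals gives
$$\limsup\mathbb P\big(M(J_i')>M(J_i)\big)\le\frac1{r'+1}.$$

Suppose that $M(J_l')\le M(J_l)$ for all $l$, and that the event in (3.7) holds for a cell $i$ contained in $J$. Then $J$ dominates $I$. The events in (3.7) are disjoint, so
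$$\liminf\mathbb P(J\text{ dominates }I)\ge\frac{\#\{\text{cells contained in }J\}}r-\frac r{r'+1}.$$
Let $\delta\downarrow0$ and then $r\to\infty$.

(iii) By Lemmas 3 and 6, whp the maximum of $|Z|$ on $[uL,vL]$ is at least $M([u,v])-m\ge\lambda-w-m>k$. If $[u,v]$ dominates $[0,b]$, this exceeds $N$, and hence $|Z|$, on the rest of $[0,bL]$. So $j^*$ is first attained during $[uL,vL]$, and $Z$ is then packed by (F2). ∎

### 3.10 Proof of Lemma 8

*Step 1: the dynamics.* Call the elements of $A(t)=X'(t)\setminus[R(t)]$ *leftovers*. By (F2), no slot above $R(t)$ has been filled by time $t$. So $A(t)\subseteq A$, and slot $R(t)+1$ is empty.

Before time $\zeta$, the state lies in $[\lambda+w]$. Each occupied band slot is then the highest occupied slot of its server, and each occupied slot $p>n$ lies above the occupied slot $p-n\in[k]$. Therefore $(\Lambda(Y(t)),A(t),R(t))$, stopped at $\zeta$, is a Markov chain with the following transitions.

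1. At rate $\lambda$, the lowest slot outside $Y$ is added to $Y$. If this slot is $R+1$, then any run of leftovers $R+2,\dots,R+l$ immediately above it also joins $Y$, and $R$ becomes $R+l$. Here $l=1$ if there is no such run.
2. Each leftover, and each slot of $Y\setminus[k]$, is emptied at rate 1.
3. The count $|Y\cap[k]|$ decreases by one at rate $r_1=r_2-|A(t)\setminus[n]|$, where $r_2=|Y\cap[k]|-|Y\setminus[n]|$.

*Step 2: removing the effect of leftovers on service.* Define an auxiliary process $(\tilde Y,\tilde A,\tilde R)$ with the same initial value. In it, $\tilde Y$ evolves as a JSQ system on its own, leftovers disappear at rate 1 by independent clocks, and leftovers join $\tilde Y$ as in transition 1. Stop it when $|\tilde Y|+|\tilde A|$ leaves $[\lambda-w,\lambda+w]$. Its reduced version has the transitions above, with $r_2$ in place of $r_1$.

Before $\zeta$, we have $0\le r_2-r_1\le m$. We also have $|Y\cap[k]|\ge k-2w$ and $|Y\setminus[n]|\le w$, so $r_2\ge k-3w\ge\lambda/2$. The relative entropy of the first stopped chain with respect to the second, over the period $[0,L+h]$, is
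$$\mathbb E\int_0^{(L+h)\wedge\zeta}\Big(r_1\log\frac{r_1}{r_2}-r_1+r_2\Big)dt\le\mathbb E\int_0^{(L+h)\wedge\zeta}\frac{(r_1-r_2)^2}{r_2}\,dt\le\frac{2(L+h)m^2}\lambda\to0.$$
By Pinsker's inequality, with $\tilde Y$ now unstopped,

$$\mathbb P\big(\Lambda(Y(s+U))\in\mathcal S,\ \zeta>s+h\big)\le\mathbb P\big(\Lambda(\tilde Y(s+U))\in\mathcal S\big)+o(1). \tag{3.8}$$

*Step 3: deleting excursions.* Cut the path of $Z'$ at the times when its total first equals $j+1,j+2,\dots$. By (F2) and the strong Markov property, this gives independent excursions $e_j,e_{j+1},\dots$, where $e_i$ leads from $[i]$ to $[i+1]$.

Give the elements of $A$ independent rate-one exponential lifetimes, and build a new path as follows. When the new path reaches level $i$, in state $[i]$, check whether $i+1$ is an element of $A$ that is still alive. If so, skip $e_i$ and move to $[i+1]$ at once. Otherwise, run $e_i$. Each decision depends only on the lifetimes and on earlier excursions, so the new path has the law of $\tilde Y$.

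The skipped excursions are among the $e_{p-1}$ with $p\in A$. Let $\Delta$ be the total duration of all these excursions. Since $A$ is deterministic and $|A|\le m$, Lemma 4 gives $\mathbb E[\min\{1,\Delta/h\}]\to0$ uniformly.

By construction, $\tilde Y(t)=Z'(t+\delta(t))$, where $\delta$ is a nondecreasing step function with values in $[0,\Delta]$. So the time that $\tilde Y$ spends in any set during $[s,s+h]$ is at most the time that $Z'$ spends there during $[s,s+h+\Delta]$. Dividing by $h$ and taking expectations gives
$$\mathbb P\big(\Lambda(\tilde Y(s+U))\in\mathcal S\big)\le\mathbb P\big(\Lambda(Z'(s+U))\in\mathcal S\big)+\mathbb E[\min\{1,\Delta/h\}].$$
Together with (3.8), this proves the lemma. ∎

## 4 Proofs of Theorem 2 and Corollary 1

### 4.1 Proof of Theorem 2

Both $\bar{\mathbb P}_0^t$ and $\bar\pi$ are invariant under permutations of the servers. Their TV distance therefore equals the distance between the laws of the sorted vectors. The sorted process is a Markov chain whose law does not depend on the rule, so we may keep using the lowest-index systems of Section 3. We write $\Sigma(x)$ for the sorted version of $x$.

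For $c<\frac12$, whp the system started empty has fewer than $k$ jobs at time $c\log n$, while the stationary system has more (Lemmas 5(i) and 3). By monotonicity in time, it remains to show that the distance at time $(1+a)L$ tends to $e^{-\kappa a}-e^{-\kappa}$ for each $a\in(0,1)$.

*Step 1: the probability of reaching $n$ jobs.* Let $T$ be the first time that $|Z|=n$. We claim that, for fixed $b>0$,

$$\mathbb P\big(\{T\le bL\}\,\triangle\,\{M([0,b])\ge n\}\big)\to0,\qquad\mathbb P\big(M([0,b])<n\big)\to e^{-\kappa b}. \tag{4.1}$$

Since $Z\subseteq X$, the event $T\le bL$ implies $M([0,b])\ge n$. Conversely, by Lemma 7(i), whp the latter implies $M([0,b])>n+m$. If in addition $[\epsilon,b]$ dominates $[0,b]$, then whp $T\le bL$ by Lemma 7(iii). This additional event fails with probability at most $\epsilon/b+o(1)$, and $\epsilon$ is arbitrary. This proves the first limit. The second follows from Lemma 5(ii), because whp $Z$ reaches $[k]$ within time $h$.

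*Step 2: the upper bound.* Fix $0<\epsilon<a$ and put $s=aL+1$. Let $\sigma$ be the first time $t\ge\epsilon L$ at which $Z(t)=[j]$ for some $j\ge n$. Let $d^*$ be the TV distance between the conditional laws of $\Sigma(X(s+U))$ and $\Sigma(Z(s+U))$ given $\mathcal F_{\sigma\wedge aL}$. The unconditional distance is at most $\mathbb E[d^*]$. We show that $d^*$ is negligible on two disjoint events.

The first event is $E_1=\{\sigma\le aL\}$. By Lemma 7(iii), whp it occurs whenever $T\le aL$ and $[\epsilon,a]$ dominates $[0,a]$. So
$$\mathbb P(E_1)\ge1-e^{-\kappa a}-\epsilon/a-o(1).$$
On $E_1$, whp $[n]\subseteq X(\sigma)\subseteq[2n]$. Then $\Sigma(X(\sigma))=\Sigma([j'])$, where $j'=N(\sigma)$, and whp $j\le j'\le\min\{j+m,\lambda+w\}$. By Lemma 4, a system started from $[j]$ reaches $[j']$ after a time $T'$ with $T'/h\to0$ in probability, uniformly in $j$ and $j'$. The laws of $U-T'$ and $U$ are then within $o(1)$ in TV. Hence $\mathbb E[d^*;E_1]\to0$.

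The second event is needed only when $\kappa<\infty$. It is $E_2=\{M([a-1-\epsilon,a])<n\}$, and (4.1) gives $\mathbb P(E_2)\to e^{-\kappa(1+\epsilon)}$. On $E_2$, we have $\sigma>aL$, and no slot above $n$ is filled during a period of length $(1+\epsilon)L$. By (F3) and (F4a), whp on $E_2$ we have $Z(aL)\subseteq X(aL)\subseteq[n]$. By Lemma 6, whp the totals differ by at most $m$.

From then until it reaches $n$, each total is an $M/M/\infty$ queue and determines the sorted state. By (3.1),
$$\mathbb E[d^*;E_2]\le O(m/\sqrt n)+2\,\mathbb P\big(N(t)\ge n\text{ for some }t\in[aL,s+h]\big)+o(1).$$
By (4.1), the last probability is at most $1-e^{-\kappa\delta}+o(1)$ for every $\delta>0$. So $\mathbb E[d^*;E_2]\to0$.

In all cases,
$$\limsup\mathbb E[d^*]\le e^{-\kappa a}-e^{-\kappa(1+\epsilon)}+\epsilon/a.$$
Apply Lemma 5(iii) and let $\epsilon\downarrow0$. The sorted process started from $[k]$ is then within $e^{-\kappa a}-e^{-\kappa}+o(1)$ of its steady state at time $aL+1$. Step 4 in the proof of Lemma 1 transfers this bound to the empty initial state at time $(1+a)L$.

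*Step 3: the lower bound.* Only $0<\kappa<\infty$ needs proof. In this case $n+m\le\lambda+w$, so Lemma 4 applies up to level $n+m$. Fix $0<\epsilon<(1-a)/5$ and put $g=e^{(1-a-2\epsilon)L}$. Let $\mathcal H$ be the set of states with at least one and at most $g$ waiting jobs.

Consider the system started empty, at time $t=(1+a)L$. If $\tau_n>t$, it has no waiting jobs. By Lemma 5, $\mathbb P(t-h<\tau_n\le t)\to0$. If $\tau_n\le t-h$, then by Lemmas 4 and 5(i), whp the system visits $[n+m]$ during $[(1-\epsilon)L,t]$. By (F4b), whp at least $\frac12me^{-(a+\epsilon)L}>g$ of the slots in $(n,n+m]$ are then still occupied at time $t$. Thus $\mathbb P_0^t(\mathcal H)\to0$.

For the stationary system, put $b=1-\epsilon$ and $v=b-a-3\epsilon$. By (4.1), the event
$$E=\{M([0,b])\ge n>M([v,b])\}$$
has probability tending to $e^{-\kappa(a+3\epsilon)}-e^{-\kappa b}$. On $E$, whp $T\le vL$, and by Lemma 4, $Z$ visits $[n+m]$ before time $bL$. Then (F4b) gives $W(bL)\ge1$ whp.

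Also, whp on $E$, every slot of $X(bL)$ above $n$ lies in $(n,n+w]$ and is silent during $[vL,bL]$. The mean number of silent slots in that range is at most $we^{-(a+3\epsilon)L}=o(g)$. So $\pi(\mathcal H)\ge\mathbb P(E)-o(1)$. Membership in $\mathcal H$ depends only on the sorted state, and letting $\epsilon\downarrow0$ completes the proof. ∎

### 4.2 Proof of Corollary 1

Fact (F1) also holds for the loss system. There, a ring at any server where two nested states differ removes that difference. Hence, for $x'\subseteq x\subseteq[n]$,

$$d_{\rm TV}\big(\hat{\mathbb P}_x^t,\hat{\mathbb P}_{x'}^t\big)\le|x\setminus x'|\,e^{-t}. \tag{4.2}$$

Here $\kappa=0$. By (F1) and Lemma 5(ii), whp a JSQ system started inside $[k]$ does not reach $n$ jobs within time $O(L)$. It then coincides with the loss system. At time $2\log n$, both systems started empty are within $o(1)$ of their steady states, by Theorem 1 and (4.2). Therefore $d_{\rm TV}(\pi,\hat\pi)\to0$, and both Theorem 1 and Lemma 1 hold for the loss system.

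Let $c>1-\alpha$. Since $n-k\sim n^{1-\alpha}$, inequality (4.2) shows that replacing $x$ by $x\cap[k]$ changes the law at time $c\log n$ by $o(1)$, uniformly in $x$. Lemma 1 and monotonicity in time give the upper bound $(2-2c)_+$. The empty state attains it.

Let $c<1-\alpha$, and start with all servers busy. There are $(1-o(1))n^{1-\alpha}$ servers with index above $\lambda+w$, and whp one of them is silent until time $c\log n$. In steady state, whp all of them are idle, by Lemma 3(ii). So the distance tends to 1. ∎

## 5 Conclusion and future work

For many-server JSQ started empty, at traffic intensities from a positive constant up to the Halfin–Whitt regime, we have found the limiting TV profile under both standard tie-breaking rules. The lowest-index rule gives a linear profile and no cutoff. The uniform rule gives cutoff outside one window of traffic intensities. In both cases, the failure of cutoff comes from jobs left behind by an old episode of congestion.

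Several questions remain. Our results are asymptotic in $n$, and we have not determined how fast the limits are approached. We have not treated $\beta_n\to0$. The relaxation time of the total should then be of order $\beta_n^{-2}$, so we expect a new family of profiles when $\beta_n^2\log n$ has a positive finite limit. For general service times, the period over which a peak stays visible should depend on the tail of the service distribution, and it would be interesting to know when the profile remains linear.

## References

[1] D. Aldous. Some interesting processes arising as heavy traffic limits in an $M/M/\infty$ storage process. *Stochastic Processes and their Applications*, 22:291–313, 1986.

[2] A. Braverman. Steady-state analysis of the join-the-shortest-queue model in the Halfin–Whitt regime. *Mathematics of Operations Research*, 45:1069–1103, 2020.

[3] E. G. Coffman, Jr., T. T. Kadota, and L. A. Shepp. A stochastic model of fragmentation in dynamic storage allocation. *SIAM Journal on Computing*, 14:416–425, 1985.

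[4] P. Eschenfeldt and D. Gamarnik. Join the shortest queue with many servers. The heavy-traffic asymptotics. *Mathematics of Operations Research*, 43:867–886, 2018.

[5] C. Fricker, P. Robert, and D. Tibi. On the rates of convergence of Erlang's model. *Journal of Applied Probability*, 36:1167–1184, 1999.

[6] D. Gamarnik and D. A. Goldberg. On the rate of convergence to stationarity of the M/M/N queue in the Halfin–Whitt regime. *Annals of Applied Probability*, 23:1879–1912, 2013.

[7] C. Knessl. Asymptotic expansions for a stochastic model of queue storage. *Annals of Applied Probability*, 10:592–615, 2000.

[8] M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[9] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

[10] M. J. Luczak and C. McDiarmid. On the maximum queue length in the supermarket model. *Annals of Probability*, 34:493–527, 2006.

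[11] Y. Ma and S. T. Maguluri. Convergence rate of the join-the-shortest-queue system. arXiv:2503.15736, 2025.

[12] G. F. Newell. *The $M/M/\infty$ Service System with Ranked Servers in Heavy Traffic*. Springer, 1984.

[13] H. H. Nguyen, S. M. Varma, and S. T. Maguluri. Finite-time behavior of the Erlang-C model: mixing time, mean queue length and tail bounds. arXiv:2504.02207, 2025.

[14] P. Robert. *Stochastic Networks and Queues*. Springer, 2003.

[15] G. Samorodnitsky and Y. Shen. Is the location of the supremum of a stationary process nearly uniformly distributed? *Annals of Probability*, 41:3494–3517, 2013.

[16] L. Teyssier. Every cutoff profile is possible. arXiv:2509.23069, 2025.

[17] W. Winston. Optimality of the shortest line discipline. *Journal of Applied Probability*, 14:181–189, 1977.

[18] Z. Zhao, S. Banerjee, and D. Mukherjee. Many-server asymptotics for join-the-shortest queue in the super-Halfin–Whitt scaling window. arXiv:2106.00121, version of May 2023.
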